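# A Load-Merging Approach to Prefix-Bounded Matrix Completion in Subquadratic Time with Applications to Bidirectional Energy Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling $N$ storage loads over $T$ time slots amounts to completing an integer matrix whose entries and partial row sums are bounded. The problem is described by $O(N+T)$ numbers, but the matrix and its flow network have size of order $NT$. We show that the problem can be solved exactly in subquadratic time. We assume lossless storage, slots of equal length, one service interval with constant limits for each load, and polynomially bounded integer data and costs. For every $\varepsilon>0$, the minimum of a separable convex cost of the column sums can be computed deterministically in time $O((N+T)^{15/8+\varepsilon})$. The exponent $15/8$ drops to $5/3$ if every discharging limit is zero or equal to the charging limit, as for $(-1,0,1)$-matrices. It drops to $3/2$ if, in addition, the partial sums have no upper bounds. A Las Vegas algorithm with the same expected running time returns an optimal integer matrix in an implicit form, from which any entry can be read in constant time. As applications, we solve the supply/demand matching and minimum purchase profile problems for loads that may charge one another.

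## 1 Introduction

Allocating a resource over time becomes more intricate when the recipients can store it and hand it back. Warehouses, reservoirs, and parked electric vehicles all do so. What such a recipient can accept or return at one moment depends on everything it has received before.

An allocation can be recorded as a matrix with a row for each load and a column for each time slot. For loads that only consume, at a unit rate and over a common service time, feasibility is decided by the Gale–Ryser theorem [1,2]. Mo, Chen, Khong, and Qiu [3] extend that theorem to prescribed zeros and load-dependent rates by means of a structure tensor, whose size can be exponential in the number of distinct arrival times and deadlines. They hope for better algorithms based on this structure. They also name two classes for further study: a $(-1,0,1)$-matrix class arising from interacting loads (see also [4]), and matrices whose line sums lie in intervals.

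Once loads may discharge, their partial row sums are states of charge and must be bounded. We call such matrices prefix-bounded, borrowing a term from [5]. The order of the columns now matters, so sorting the supply no longer helps.

Much is known about the structure of this problem. Fleets that only discharge, or only charge, have exact aggregate descriptions [6,7] and flow-based scheduling algorithms [8]. The role of cross-charging is examined in [9]. Mukhi, Loho, and Abate [10] describe lossless bidirectional fleets exactly by generalized polymatroids. Compact sufficient conditions for fleets with a common power-to-energy ratio are given in [11]. As for running time, the best exact bound that we know for heterogeneous bidirectional fleets comes from applying a fast minimum-cost flow algorithm [12,13] to a network with order $NT$ arcs. Further progress on explicitly given networks cannot bring this below $NT$.

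In this paper, we break that barrier. For lossless loads with constant limits on a service interval, equal slots, and polynomially bounded integer data, the running time is
$$O\big((N+TN^{1-1/\gamma})(N+T)^{\varepsilon}\big).$$
Here $\gamma=8$ in general, and $\gamma=3$ when each discharging limit is zero or equals the charging limit. These values become $6$ and $2$ when the capacities are infinite. The model allows entries in $\{-1,0,1\}$ as well as line sums in intervals.

The approach rests on two facts. First, once its states at the ends of a short time block are fixed, a load splits exactly into a few standard loads, and equal standard loads can be merged. Repeating this on nested blocks describes an allocation in subquadratic space. Second, the residual network of such a description has an approximation of nearly the same size, in which an arc capacity may be proportional to the flow on another arc. Optimizing over the approximation tells us how to change the states that were fixed.

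Several ingredients have precedents. The splitting generalizes the Euclidean load decomposition of [3]. It uses the linearity of polyhedra on type cones [14] and resembles the decomposition of right-hand sides in block-structured integer programming [15]. Repeated approximation of a residual problem by a network appears in [16], and geometric sparsification of cut gadgets in [17]. Our flow routine adapts the potential reduction of [12], in a homogeneous form that goes back to [18], and uses the data structure of [19].

Section 2 collects the cited tools. Section 3 proves the main theorem, and Section 4 constructs an integer matrix. Section 5 gives the applications to energy services. Section 6 concludes.

*Notation.* Put $s=N+T$. A quantity is *polynomial* if its absolute value is at most $s^{O(1)}$. Hidden constants may depend on $\varepsilon$ and on the exponent bounding the input. Time is measured on a word RAM with $O(\log s)$-bit words. Sums of sets are Minkowski sums, and $[a]^+=\max\{a,0\}$.

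## 2 Preliminary

### 2.1 Network Flow

A circulation is a nonnegative flow that is conserved at every vertex. A *signed* circulation may have negative values. A *signed arc* with range $[-u',u]$, where $u,u'\ge0$, stands for two opposite arcs of capacities $u$ and $u'$. For a network $\mathcal N$, we obtain $t\mathcal N$ by multiplying all capacities by $t$.

Every flow decomposes into paths and cycles, with no more terms than there are arcs. If its values are multiples of $\delta$, the values of the terms can be taken to be multiples of $\delta$. We also use the following standard fact [20].

**Theorem 1 (Integral Flow).** *Every signed circulation is a convex combination of integer signed circulations, each of which rounds every arc value up or down.*

### 2.2 Minimum-Ratio Cycles

Consider a graph with $m$ arcs, lengths $\lambda_e>0$, and gradients $g_e$. Write $\|\Delta\|=\sum_e\lambda_e|\Delta_e|$, and fix a step size $\eta\in(0,1)$. Assume that $\lambda_e$, $1/\lambda_e$, $|g_e|$, and $1/\eta$ never exceed $\exp(\log^{O(1)}m)$. The next theorem is the fully dynamic data structure of [19, Section 3], together with the dynamic-tree maintenance of flows used in [12,19]. Numbers are stored with polylogarithmically many bits.

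**Theorem 2 (Dynamic Minimum-Ratio Cycle).** *There are $\kappa=m^{-o(1)}\le1$ and a deterministic data structure that stores an arc vector $f$ and supports the following operations.*

1. *Read $f_e$.*
2. *Update $\lambda_e$ and $g_e$.*
3. *Make a step, provided that some nonzero signed circulation $\Delta^*$ has $g\cdot\Delta^*\le-\|\Delta^*\|/3$. The step adds to $f$ a signed circulation $\Delta$ with $\|\Delta\|\le\eta$ and $g\cdot\Delta\le-\kappa\eta$. It reports a set containing every arc $e$ whose flow has moved by more than $\eta/\lambda_e$ since its last update.*

*If reported arcs are updated before the next step, then $t$ steps report at most $t\,m^{o(1)}$ arcs, and $t$ operations take time $(m+t)m^{o(1)}$.*

### 2.3 Polyhedra

**Theorem 3 (Lenstra; Grötschel–Lovász–Schrijver).** *(a) In fixed dimension, an integer solution of a system of rational linear inequalities can be found, or shown not to exist, in polynomial time [21].*

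*(b) Suppose that a rational polytope is given by a separation oracle and a bound on the encoding lengths of its defining inequalities. Then any rational point in it can be written as a convex combination of affinely independent vertices in oracle-polynomial time [22, Section 6.5].*

## 3 Prefix-Bounded Matrix Completion

### 3.1 Mathematical Model

Load $n$ is served in slots $a_n+1,\dots,d_n$. It has a charging limit $\bar r_n\ge0$, a discharging limit $\underline r_n\ge0$, a capacity $c_n$, which may be infinite, and an initial state $e_n\in[0,c_n]$. An $N\times T$ matrix $A$ is *feasible* if, for all $n$ and $j$,
$$-\underline r_n\le A(n,j)\le\bar r_n,\qquad A(n,j)=0\ \text{ unless } a_n<j\le d_n,\tag{1}$$
$$0\le x_n(j):=e_n+\sum_{i\le j}A(n,i)\le c_n,\tag{2}$$
$$r_n^-\le\sum_jA(n,j)\le r_n^+.\tag{3}$$
We call $(x_n(a_n),\dots,x_n(d_n))$ the *trajectory* of load $n$. Each load is assumed to be feasible by itself, which can be checked in constant time. Our problem is
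$$\min\ \sum_{j=1}^T\varphi_j(v_j)\quad\text{over feasible integer }A,\qquad v_j=\sum_nA(n,j).\tag{4}$$
All finite data are polynomial integers. Each $\varphi_j:\mathbb Z\to\mathbb Z$ is convex and can be evaluated in constant time. Its slopes and its value at zero are polynomial. We interpolate it linearly between integers.

Problem (4) is a flow problem. A ground vertex sends $v_j$ to slot $j$, which sends $A(n,j)$ to a vertex $(n,j)$. The states of load $n$ flow from the ground along the vertices $(n,j)$ and back to the ground. By Theorem 1, every feasible real matrix is a convex combination of feasible integer matrices with the same average cost. We may therefore work with real matrices in this section.

Define $\gamma$ by the following table, and put $M=N+TN^{1-1/\gamma}$.

| | all $c_n=\infty$ | arbitrary $c_n$ |
|---|---|---|
| $\underline r_n\in\{0,\bar r_n\}$ for every $n$ | $\gamma=2$ | $\gamma=3$ |
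| arbitrary $\underline r_n,\bar r_n$ | $\gamma=6$ | $\gamma=8$ |

**Theorem 4.** *Under the above assumptions, for every fixed $\varepsilon>0$, the optimal value of (4) can be computed deterministically in time $O(Ms^\varepsilon)$. In particular, the time is $O(s^{2-1/\gamma+\varepsilon})$.*

The proof is given in Section 3.5, after four lemmas.

### 3.2 Load Decomposition and Merging

Consider a load on $L$ consecutive slots whose two end states $x_0,x_L$ are prescribed. Its *kind* specifies whether its discharging limit is zero, equal to the charging limit, or a separate parameter, and whether its capacity is finite.

Its parameter vector $p$ has one or two *rate coordinates*, namely $\bar r$ or $(\bar r,\underline r)$. It also has two or three *energy coordinates*, namely $(x_0,x_L)$ or $(c,x_0,x_L)$. Let $\mathcal Q(p)\subseteq\mathbb R^{L+1}$ be the set of trajectories obeying the rate and state limits, with free end states. Let $\mathcal P(p)$ be the subset with the prescribed end states.

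**Lemma 1.** *For each kind present and each $L$, there is a set of $O(L^\gamma)$ nonnegative integer vectors, called types, with the following property. If $p$ is a polynomial integer vector and $\mathcal P(p)\neq\emptyset$, then in time $\log^{O(1)}s$ one can find at most six types $q_i$ and positive integers $w_i$ such that*
$$p=\sum_iw_iq_i,\qquad \mathcal P(p)=\sum_iw_i\mathcal P(q_i),\qquad \mathcal Q(p)=\sum_iw_i\mathcal Q(q_i).\tag{5}$$

**Proof.** Every constraint bounds either one state or the difference of two consecutive states. A vertex of $\mathcal P(p)$ or $\mathcal Q(p)$ is therefore determined by a spanning tree of tight constraints on the times $0,\dots,L$ and a root representing zero. In the basic solution of such a tree, each state equals zero or an energy coordinate, plus at most $L$ signed rates.

Let $\mathcal U$ be the set of integer vectors whose rate coordinates are at most $2L+1$, and whose energy coordinates are at most $2$, in absolute value. The slack of any constraint at a basic solution is $u\cdot p$ for some $u\in\mathcal U$ that depends only on the tree and the constraint. Here an equality counts as two inequalities. Define
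$$\mathcal C=\{q:\ u\cdot q\ge0\text{ for all }u\in\mathcal U\text{ with }u\cdot p\ge0\}.$$
This cone contains $p$ and lies in the nonnegative orthant.

Suppose that $p=\sum_iw_iq_i$ is a nonempty positive combination of vectors in $\mathcal C$. A tree whose basic solution is feasible for $p$ gives a feasible basic solution for every $q_i$, and basic solutions are linear in the parameters. Thus every vertex of $\mathcal P(p)$ or $\mathcal Q(p)$ lies in the corresponding sum in (5). The only unbounded case is $\mathcal Q$ with infinite capacity. There the recession cone consists of the nonnegative constant trajectories, whatever the parameters. This proves one inclusion in each set identity. The other follows by adding constraints.

Let $\varrho\in\{1,2\}$ and $\varrho'\in\{2,3\}$ count the rate and energy coordinates. By Cramer's rule, the primitive integer generator of an extreme ray of $\mathcal C$ has rate coordinates $O(L^{\varrho-1})$ and energy coordinates $O(L^\varrho)$. Write $p=\sum_it_iq_i$ with at most five such generators and $t_i\ge0$. Put $w_i=\lfloor t_i\rfloor$ and omit the terms with $w_i=0$. Add the remainder $q_0=\sum_i(t_i-w_i)q_i$ with $w_0=1$, even if it is zero. The remainder is an integer vector in $\mathcal C$ with coordinates of the same orders. The number of vectors of these orders is $O(L^{\varrho(\varrho-1)+\varrho\varrho'})$, which gives the four values of $\gamma$.

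Finally, separating a rational point $q$ from $\mathcal C$ means finding $u\in\mathcal U$ with $u\cdot p\ge0>u\cdot q$. This is an integer program in at most five variables. Theorem 3, applied to the section of $\mathcal C$ with coordinate sum one, gives the decomposition in time $\log^{O(1)}s$. ∎

**Example 1.** Let $\bar r=\underline r=3$ and $(c,x_0,x_L)=(11,4,9)$. The maps $x\mapsto\lfloor(x+i)/3\rfloor$, for $i=0,1,2$, split every integer trajectory into trajectories of unit-rate loads with energy coordinates $(3,1,3)$, $(4,1,3)$, and $(4,2,3)$. This is the Euclidean division of [3], applied to states. Lemma 1 also covers limits $\bar r,\underline r$ with no large common divisor.

We apply Lemma 1 on nested blocks. Fix an integer $D>1/\varepsilon$ and put $k=\max\{2,\lceil T^{1/D}\rceil\}$. Pad the horizon to $k^D=O(T)$ slots. A *block of level $\ell$* is an aligned interval of $k^{D-\ell}$ slots. We shall also fix powers of two $1/4\ge\delta_0>\dots>\delta_D$ with polynomial inverses.

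An *instance of level $\ell$* consists of a block, the costs of its slots, and loads served within it whose data are multiples of $\delta_\ell$. For $\ell\ge1$, both end states of every load are prescribed. Problem (4) is the instance of level zero.

Let $\ell<D$. The *junctions* of a load are the ends of its service interval and the boundaries of level-$(\ell+1)$ blocks inside it. They cut the load into at most $k$ *segments*. A *junction assignment* $z$ specifies all states at junctions, as multiples of $\delta_{\ell+1}$, in such a way that they extend to feasible trajectories. It determines an instance in each child block, as follows.

- A segment shorter than its child block becomes a load by itself.
- A segment filling its child block is decomposed by Lemma 1, in units of $\delta_{\ell+1}$. Within a child block, all terms $wq$ of the same kind and type are merged into one load with parameters $\bar wq$, where $\bar w$ is the sum of their multiplicities.

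If a segment of a load $\nu$ contributes multiplicity $w$ to a merged load $\mu$, we call $\mu$ a *child* of $\nu$ with *share* $\theta_{\nu\mu}=w/\bar w$. An unmerged segment has share one. For every segment $\sigma$ of $\nu$, summing over its children, (5) gives
$$\mathcal P_\sigma=\sum_\mu\theta_{\nu\mu}\mathcal P_\mu,\qquad \mathcal Q_\sigma=\sum_\mu\theta_{\nu\mu}\mathcal Q_\mu.\tag{6}$$
Moreover, $\sum_\nu\theta_{\nu\mu}=1$ for every child $\mu$. By convexity, the segments in a child block and the loads of the child instance can produce exactly the same column sums. Hence **the least cost consistent with $z$ is the sum of the optimal values of the child instances.**

A *plan* consists of a junction assignment and, recursively, a plan for each child instance. At level $D$ there is nothing to choose. A plan defines feasible trajectories by $x_\nu=\sum_\mu\theta_{\nu\mu}x_\mu$ on each segment. These trajectories are never written out, since their column sums can be read at level $D$. The *gap* of a plan or solution is its cost minus the optimal value of its instance.

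**Lemma 2.** *There are numbers $n_B$, indexed by the blocks, with $\sum_Bn_B=O(M)$, such that every instance arising in block $B$ has at most $n_B$ loads. All finite parameters and all inverse shares are polynomial.*

**Proof.** A load that does not fill its block is an unmerged piece of an original load with an endpoint strictly inside that block. There are at most $2N$ such pieces per level.

A child instance has at most six times as many loads as its parent instance. By Lemma 1, a block of length $L$ and level at least one is therefore filled by
$$O(\min\{N,L^\gamma\})=O(LN^{1-1/\gamma})$$
loads. Summing over the blocks and the $D+1$ levels proves the first claim.

Decomposition and merging preserve the sums of the nonnegative parameters. A state exceeds its initial value by at most the length of the horizon times the charging limit. As $D$ is constant, all parameters stay polynomial. So do the multiplicities $\bar w$. ∎

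### 3.3 A Compressed Residual Network

Fix a plan with gap $\Gamma$ for an instance of level $\ell<D$, and put $\delta=\delta_{\ell+1}$. The loads of this instance are the *top loads*. A load of level $\ell+i$ in the plan has *depth* $i$, and the loads of level $D$ are *leaves*. For use in Section 4, we allow the cost to include a linear function of the top junction states with polynomial coefficients.

*1) The Full Residual Network*

For each load $\nu$ we define a network $\mathcal N_\nu$ with a start terminal, an end terminal, and the slot vertices.

For a leaf on slot $j$ with states $x_0,x_1$, there is one internal vertex, with three signed arcs:

- an arc from the start terminal, with range $[-x_0,c-x_0]$;
- an arc from slot $j$, with range $[-\underline r-(x_1-x_0),\ \bar r-(x_1-x_0)]$;
- an arc to the end terminal, with range $[-x_1,c-x_1]$.

For any other load, take one vertex per junction, the first and last being the terminals. Between consecutive junctions, place in parallel a copy of $\theta_{\nu\mu}\mathcal N_\mu$ for each child $\mu$ of that segment. All copies share the slot vertices.

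A flow in $\mathcal N_\nu$ is required to be conserved except at terminals and slots. It defines a change $\xi$ of the trajectory. The initial value of $\xi$ is the net flow entering at the start terminal, and its increments are the net flows entering from the slots. The set of changes obtained in this way is exactly $\mathcal Q_\nu-x_\nu$. This is immediate for leaves. It follows by induction from (6), because parallel composition adds changes, while series composition matches their values at junctions.

Form $\mathcal N$ from the networks of the top loads and a ground vertex, with three additions.

- Split each interior top junction into two vertices, one for each adjacent segment, joined by an uncapacitated signed arc.
- Join each top end terminal to the ground by a signed arc whose range is the permitted change of the final state.
- Join the ground to slot $j$ by an uncapacitated signed arc of cost $\psi_j(y)=\varphi_j(v_j+y)-\varphi_j(v_j)$.

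The arcs of the first two groups are the *junction arcs*. They carry the changes of the junction states and bear any linear costs. Circulations in $\mathcal N$ produce exactly the feasible solutions of the instance, so their minimum cost is $-\Gamma$. The network $\mathcal N$ has polynomial size, and we use it only in the analysis.

*2) The Compressed Network*

Let $\kappa_\mu^+$ and $\kappa_\mu^-$ be the maximum values of flows in $\mathcal N_\mu$ that avoid the slots, from start to end and from end to start. They are computed from the leaves upward, by adding over parallel children and minimizing over segments.

Let $b_{\max}\ge1$ be a polynomial power of two that bounds the total capacity of the slot arcs of every $\mathcal N_\mu$. A *mode* is either $0$ or a triple consisting of a terminal, a direction (entering or leaving), and a power of two $b\in[\delta,b_{\max}]$. There are $O(\log s)$ modes.

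The compressed network $\mathcal H$ contains the ground, the slots, and one *copy* $(\nu,\pi)$ for every load $\nu$ and mode $\pi$. Top loads have only mode $0$, and keep their junction arcs.

If $\pi\neq0$, the copy has a *hub* vertex, joined by an uncapacitated *hub arc* to the terminal named by $\pi$. Denote the flow on this arc by $\Phi_{\nu,\pi}$.

A copy of a leaf is $\mathcal N_\nu$ itself, and its capacities are called *nominal*. A copy of any other load consists of its junction vertices and, for each child $\mu$ with share $\theta$, the following arcs.

- Two opposite *through arcs* join the ends of the segment. Their nominal capacities are $\theta\kappa_\mu^+$ and $\theta\kappa_\mu^-$.
- For each nonzero mode $\pi'$ with parameter $b$, a *port arc* joins the hub of $(\mu,\pi')$ to the end of the segment named by $\pi'$. Its nominal capacity is $\theta b$.

The hub arc of $(\mu,\pi')$ and the port arcs at its hub point toward that copy if $\pi'$ is entering, and away from it otherwise.

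Let $\theta_*$ be the least share in the plan. On every arc $e$ of a copy $(\nu,\pi)$ of depth $i$ with nominal capacity $u_e$, we impose
$$f_e\le u_eW_{\nu,\pi},\qquad W_{\nu,\pi}=\begin{cases}5^i,&\pi=0,\\[2pt] 2\Phi_{\nu,\pi}/b+\theta_*^i,&\pi\neq0\text{ with parameter }b.\end{cases}\tag{7}$$
Arcs of zero capacity are deleted, and an infinite nominal capacity imposes nothing. The purpose of (7) is to prevent a small shareholder from using the whole capacity of a merged load. A copy in a nonzero mode is available essentially in proportion to the flow through its hub.

Finally, replace $\psi_j$ by its linear interpolation $\hat\psi_j\ge\psi_j$ at $0,\pm\delta,\pm2\delta,\pm4\delta,\dots$, up to a polynomial bound on the possible changes. Represent $\hat\psi_j$ by $O(\log s)$ arcs with linear costs and ordinary capacities.

The network $\mathcal H$ has $O(k\log^2s)$ arcs per load of the plan and $O(\log s)$ arcs per slot.

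**Lemma 3.** *(a) The network $\mathcal H$ has a circulation with polynomial values that satisfies all its constraints and has cost at most $-\Gamma/2+s^{O(1)}\delta$. The exponent does not depend on $\delta_0,\dots,\delta_D$.*

*(b) There is $K=O(\log^Ds)$ with the following property. Suppose that a circulation in $\mathcal H$ has cost $-Z$ and satisfies (7) and the ordinary capacities up to a factor two. Add $1/K$ times its net flows on the junction arcs to the top junction states. The new states extend to a feasible solution with gap at most $\Gamma-Z/K$.*

**Proof.** (a) Decompose an optimal circulation of $\mathcal N$ into simple cycles. A cycle using no arc between a slot and a leaf changes no column sum or top junction state, so discard it. The remaining cycles have polynomial total value. Round their values down to multiples of $2\delta$. This changes the cost by at most $s^{O(1)}\delta$. Then halve the circulation.

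If $y$ is a nonzero multiple of $2\delta$, there is a breakpoint $y'$ of $\hat\psi_j$ between $y/2$ and $y$. Convexity and $\psi_j(0)=0$ give
$$\hat\psi_j(y/2)\le\frac{y}{2y'}\psi_j(y')\le\frac12\psi_j(y).$$
Thus the halved circulation has values in $\delta\mathbb Z$, and its cost with respect to the $\hat\psi_j$ is at most $-\Gamma/2+s^{O(1)}\delta$.

We transfer this circulation to $\mathcal H$ from the top downward, keeping its flows on junction and cost arcs. A *parcel of scale $t\in(0,1]$* is a flow in $t\mathcal N_\nu$, with values in $\delta\mathbb Z$, that is assigned to a copy of $\nu$. Each top load starts with one parcel, of scale one.

Take a parcel of a nonleaf load $\nu$ and a child $\mu$ with share $\theta$. The restriction of the parcel to that child is a flow in $t\theta\mathcal N_\mu$. Decompose it into paths whose ends are terminals or slots and which contain no other such vertices. Discard the closed pieces. The paths fall into seven classes.

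- Two classes join the terminals. Their values are at most $t\theta\kappa_\mu^\pm$. Put these values on the through arcs.
- Four classes join a terminal to the slots, one for each terminal and direction. If such a class has value $f>0$, then $\delta\le f/(t\theta)\le b_{\max}$. Choose the mode with this terminal and direction and with $b/2<f/(t\theta)\le b$. Add $f$ to its port arc and hub arc. Make the class a parcel of scale $t\theta$ for that copy of $\mu$.
- The last class joins slots to slots. Make it a parcel of scale $t\theta$ for $(\mu,0)$.

A parcel of a leaf is added directly to its copy. Every operation preserves net flows at terminals and slots. The result is therefore a circulation in $\mathcal H$ with the same cost and with polynomial values.

A parcel of scale $t$ puts at most $tu_e$ on an arc of its copy. It remains to bound the total scale in each copy. In a nonzero mode, a parcel of value $f$ has scale less than $2f/b$, so the total is at most $2\Phi_{\mu,\pi}/b$. For mode $0$, note that each parcel creates at most five parcels for each child, and that the shares of a child sum to one. By induction, all parcels of a load of depth $i$ have total scale at most $5^i$. This proves (7).

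(b) We work from the leaves upward. For each copy $(\nu,\pi)$ of depth $i$, we construct a flow $F_{\nu,\pi}$ in $K_iW_{\nu,\pi}\mathcal N_\nu$. It will have the same net terminal flows as the copy has in $\mathcal H$. The flows of one depth will together draw from each slot the same net amount as the leaf copies do.

For leaves, take the given flows and $K_i=2$. Now consider a copy $(\nu,\pi)$ of depth $i$, write $W=W_{\nu,\pi}$, and let $\mu$ be a child with share $\theta$. We combine three kinds of flow.

First, the flow on each through arc can be realized in $2\theta W\mathcal N_\mu$ without using slots.

Second, suppose that the port arc to $(\mu,\pi')$ carries $f>0$. Give $(\nu,\pi)$ the fraction $f/\Phi_{\mu,\pi'}$ of $F_{\mu,\pi'}$. We have $f\le2\theta bW$, $f\le\Phi_{\mu,\pi'}$, and $W\ge\theta_*^i$. Hence this fraction lies in $\mathcal N_\mu$ scaled by at most
$$K_{i+1}\big(2f/b+\theta_*^{i+1}\big)\le5K_{i+1}\theta W.$$
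By conservation at the hub, the fractions handed out sum to one.

Third, suppose that $\pi'=0$ or $\Phi_{\mu,\pi'}=0$. Then $F_{\mu,\pi'}$ has no net terminal flow, and $W_{\mu,\pi'}\le5^{i+1}$. Give the fraction $\theta_{\nu\mu}$ of it to the copy $(\nu,0)$ of each parent $\nu$. This fraction again has scale at most $5K_{i+1}\theta W$.

The flows collected for $(\nu,\pi)$ have the same net flows at the ends of each segment as the through and port arcs they replace. They therefore form a flow $F_{\nu,\pi}$, and we may take
$$K_i=4+5K_{i+1}\cdot(\text{number of modes}).$$
Every flow of depth $i+1$ has been handed out in full, so the totals at the slots are preserved.

Put $K=K_0=O(\log^Ds)$. Together with the flows on junction and cost arcs, the top flows divided by $K$ form a feasible circulation in $\mathcal N$. Its cost is at most $-Z/K$, since $\psi_j\le\hat\psi_j$. ∎

### 3.4 Flows with Proportional Capacities

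The constraints (7) are not ordinary flow constraints. The factor two allowed by Lemma 3(b) is what makes them tractable.

**Lemma 4.** *Consider a graph with $m$ arcs, linear costs of absolute value at most $U=m^{O(1)}$, and $O(m)$ constraints*
$$f_e\le\alpha f_{e'}+\beta,\qquad \alpha\in\{0\}\cup[1/U,U],\quad\beta\in[1/U,U].$$
*Let $Z\in[1/U,U]$. Suppose that a circulation $f^*$ with values at most $U$ satisfies these constraints and has cost at most $-Z$. Then a circulation of cost at most $-Z/2$ that satisfies every constraint up to a factor two can be found deterministically in time $m^{1+o(1)}$.*

**Proof.** Delete the arcs that lie on no directed cycle, and set their variables to zero. Add a separate directed cycle and call its flow $\tau$. Consider the linear forms
$$\tau,\qquad f_e,\qquad 2U\tau-f_e,\qquad 2\alpha f_{e'}+2\beta\tau-f_e,$$
over all arcs and constraints.

Subdivide the arcs so that each occurrence of a variable has an arc of its own. The arcs are then partitioned into $J=O(m)$ groups of size at most three, and the $i$th form is $\sigma_i(f)=\sum_{e\in i}u_ef_e$ with nonzero coefficients $u_e$. Let $o\cdot f=\operatorname{cost}(f)+Z\tau$.

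Extend $f^*$ by $\tau=1$. At this point the positive terms of each form total at least twice its negative term. Therefore
$$o\cdot f^*\le0,\qquad \sigma_i(f^*)\ge\frac13\sum_{e\in i}|u_e|f_e^*.\tag{8}$$

We next find a starting point. In each strong component of the given graph, close every arc into a walk through an in-tree and an out-tree with a common root. The sum of these walks has values in $[1,2m+1]$ and can be computed in linear time. Divide it by $(2m+1)U$ and put $\tau=1$. All forms are now positive. Then scale the whole vector down by a factor $m^{O(1)}$, so that $|o\cdot f|\le1$.

Let $R$ be a sufficiently large power of $m$, and put
$$\chi=\frac1{\ln R},\qquad \Psi(f)=o\cdot f+\frac1\chi\sum_i\sigma_i(f)^{-\chi},\qquad\Psi_0=1+3J\ln R.$$
Initially all $\sigma_i\ge1/R$, so $\Psi\le\Psi_0$. While all forms are positive we have $f_e<2U\tau$. Thus $R$ can also be chosen so that all $\sigma_i\le R$ as long as $\tau\le1+8\Psi_0/Z$. In this region, $\Psi\le\Psi_0$ implies $\sigma_i^{-\chi}\le m^{O(1)}$, and hence $\sigma_i\ge\exp(-O(\log^2m))$. This gives the numerical bounds required by Theorem 2.

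Run that data structure with $\eta=\kappa/200$. To *refresh* group $i$, record $\bar\sigma_i=\sigma_i(f)$, compute $y_i$ within relative error $\eta$ of $\bar\sigma_i^{-1-\chi}$, and set
$$\lambda_e=y_i|u_e|,\qquad g_e=o_e-y_iu_e\qquad(e\in i).$$
Refresh every group at the start, and refresh a group whenever one of its arcs is reported. By (8), we have $g\cdot f^*\le-\|f^*\|/3$ for any positive numbers $y_i$. A step is therefore always available.

Throughout a step, $y_i|\sigma_i-\bar\sigma_i|\le4\eta$. Since $\bar\sigma_i^\chi\le\mathrm e$, it follows that $|\sigma_i/\bar\sigma_i-1|\le11\eta$. So the forms stay positive, and
$$\left|\frac{\partial\Psi}{\partial f_e}-g_e\right|=|u_e|\,\big|\sigma_i^{-1-\chi}-y_i\big|\le30\eta\lambda_e.$$
Integrating along the step shows that $\Psi$ decreases by at least $\kappa\eta-30\eta^2\ge\kappa\eta/2$.

Stop after $\lceil2\Psi_0/(\kappa\eta)\rceil=m^{1+o(1)}$ steps, or earlier if the recorded value of the form $\tau$ reaches $4\Psi_0/Z$. In the first case, $o\cdot f\le\Psi\le0$. In the second, $o\cdot f\le\Psi_0\le Z\tau/2$. In both cases $f/\tau$ has cost at most $-Z/2$, and positivity of the forms gives the required constraints. The time bound follows from Theorem 2. ∎

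### 3.5 The Algorithm and Its Complexity

**Algorithm 1 (Load Merging).**

*Input:* an instance of level $\ell$. *Output:* a plan with gap at most $\delta_\ell$.

1. If $\ell=D$, return the unique plan.
2. For each load, take the straight trajectory from its initial state to a feasible final state. Round the junction states down to multiples of $\delta_{\ell+1}$, and call the result $z$.
3. Repeat $\Theta(K\log s)$ times:
   - (a) Form the child instances of $z$ and solve them recursively, obtaining a plan.
   - (b) Build $\mathcal H$ for this plan. Run Lemma 4 for every power of two $Z$ between $\delta_{\ell+1}$ and a polynomial bound on the gap. Cut each run off at its time bound. Among the zero circulation and the outputs satisfying the constraints up to a factor two, keep the cheapest.
   - (c) Update $z$ as in Lemma 3(b), and round down to multiples of $\delta_{\ell+1}$.
4. Return the last plan computed.

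**Proof of Theorem 4.**

*1) Accuracy*

Put $\delta=\delta_{\ell+1}$. Rounding every state of a feasible trajectory down to a multiple of $\delta$ preserves feasibility, because all bounds on states and on their differences are multiples of $\delta$. Thus $z$ is always a junction assignment. Such rounding changes the cost by at most $s^{O(1)}\delta$.

Suppose that Step 3(a) gives a plan with gap $\Gamma$. By Lemma 3(a), the hypothesis of Lemma 4 holds for all tested $Z\le\Gamma/2-s^{O(1)}\delta$. Step 3(b) therefore finds a circulation of cost at most $-\Gamma/8+s^{O(1)}\delta$. If no tested $Z$ is that small, the zero circulation already meets this bound.

Now apply Lemma 3(b) and round. The least cost consistent with the new $z$ is attained by optimal solutions of the child instances. By induction, the recursive calls lose at most $k\delta$ in total. Hence the next plan has gap
$$\Gamma'\le\Big(1-\frac1{8K}\Big)\Gamma+s^{O(1)}\delta_{\ell+1}.$$
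The exponent does not depend on the $\delta$'s. Choose $\delta_{\ell+1}\le\delta_\ell/s^{C}$ for a sufficiently large constant $C$. The initial gap is polynomial, so $O(K\log s)$ rounds bring it below $\delta_\ell$.

The optimal value of (4) is an integer, and $\delta_0\le1/4$. Rounding down the cost of the plan at level zero gives that value exactly.

*2) Running Time*

The depth is constant and each call has polylogarithmically many rounds. Consequently, each block is solved $\log^{O(1)}s$ times.

Before applying Lemma 4, pad $\mathcal H$ with isolated cycles so that it has at least $s^{1/D}$ arcs. Its nonzero capacities and the coefficients in (7) are polynomial and have polynomial inverses, so they satisfy the bounds of that lemma.

By Lemma 2, the networks built for one round in every block of a level have $O(Mk\log^2s+Ts^{1/D})$ arcs in total. Forming the child instances costs no more, up to polylogarithmic factors. Since $k=O(s^{1/D})$ and $T\le M$, the total time is $Ms^{1/D+o(1)}=O(Ms^\varepsilon)$. ∎

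## 4 Integer Matrix Completion

Listing all $NT$ entries would exceed our time bound. The next theorem gives access to each of them without listing them.

**Theorem 5.** *Under the assumptions of Theorem 4, a Las Vegas algorithm finds, in expected time $O(Ms^\varepsilon)$, a representation of an optimal integer matrix for (4), together with its column sums. Any entry or partial row sum can be computed from the representation in constant time.*

**Proof.**

*1) Find an Integer Plan*

We use the isolation technique, in the form for integer variables due to [23]. Consider an instance with integer data and $J$ junction states. Let $X\ge1$ be a polynomial integer bounding all feasible states. Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $\{1,\dots,\Omega\}$, and replace the cost by
$$(J\Omega X+1)\sum_j\varphi_j(v_j)+\sum_i\omega_iz_i.\tag{9}$$
Every integer minimizer of (9) minimizes the original cost.

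Fix all weights except $\omega_i$. The minimum of (9) is then a concave piecewise linear function of $\omega_i$ with integer slopes in $[0,X]$. Two integer minimizers can differ in $z_i$ only at one of its at most $X$ breakpoints. So, with probability at least $1-JX/\Omega$, all integer minimizers have the same junction states $z^*$.

Run Algorithm 1 on (9) with gap at most $1/(4X)$. By Theorem 1, its solution is a convex combination of integer solutions with the same average cost. A nonoptimal integer solution exceeds the minimum by at least one, so such solutions have total weight at most $1/(4X)$. The computed junction states $z$ are therefore within $1/4$ of $z^*$, and $\lfloor z+1/2\rfloor=z^*$.

Form the child instances for these integer states, applying Lemma 1 with unit one. They have integer data, and Lemma 2 still applies. Repeat the procedure in each of them. The work on each level is $O(Ms^\varepsilon)$. For a sufficiently large polynomial $\Omega$, all $O(T)$ isolations succeed with probability at least $1/2$.

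Even if an isolation fails, $\lfloor z+1/2\rfloor$ is a junction assignment, by the rounding argument in the proof of Theorem 4. We can therefore compare the cost of the final plan with the value from Theorem 4, and restart if they differ.

*2) Read the Entries*

Proportional shares would give fractional trajectories, so we divide the merged loads differently. The leaves have integer trajectories. Suppose that a merged load with parameters $\bar wq$ has an integer trajectory $x$. The trajectories
$$\left\lfloor\frac{x+i}{\bar w}\right\rfloor,\qquad i=0,\dots,\bar w-1,$$
belong to $\mathcal P(q)$ and sum to $x$. Give a segment that contributed multiplicity $w$ a range of $w$ consecutive indices, using disjoint ranges for different segments. By (5), the sum received by each segment from its children is a feasible integer trajectory with the prescribed end states. Column sums are preserved, so the resulting matrix is optimal.

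At a given time, the sum over such a range is $w\lfloor x/\bar w\rfloor$ plus the number of its indices that are at least $\bar w-(x\bmod\bar w)$. This takes constant time to evaluate. Each segment has at most six children, so a state of an original load takes $O(6^D)=O(1)$ operations. An entry is the difference of two states. ∎

**Remark 1.** Theorems 4 and 5 also hold for an arbitrary pattern of fixed zeros, given by the maximal runs of permitted slots in each row, if $N$ denotes the total number of runs. Treat each run as a load of level zero. The last junction of a run and the first junction of the next run in that row have a common state, and are joined by a junction arc. The initial trajectory is taken to be straight over the permitted slots. The rest of the proofs is unchanged.

## 5 Bidirectional Energy Services

The assumptions of Section 3.1 remain in force. A *bidirectional service* gives a load an amount of energy in $[r_n^-,r_n^+]$ during its service interval. In the meantime, the supplier may draw on that load to serve others, subject to (1) and (2).

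### 5.1 Supply/Demand Matching

A polynomial integer supply profile $h$ is *adequate* if some feasible integer matrix has $v_j\le h_j$ for all $j$. One may also impose lower bounds on the column sums, for instance to forbid export to the grid or to track a signal exactly.

**Corollary 1.** *Given polynomial integers $h_j^-\le h_j^+$, one can decide deterministically in time $O(Ms^\varepsilon)$ whether some feasible integer matrix has $h_j^-\le v_j\le h_j^+$ for all $j$. If one exists, a representation of it as in Theorem 5 can be found in the same expected time.*

**Proof.** Take $\varphi_j(v)=[v-h_j^+]^++[h_j^--v]^+$, and test whether the optimum is zero. ∎

In particular, consider the $(-1,0,1)$-matrices with one interval of permitted slots per row and with row and column sums in given intervals. Their completion takes time $O(s^{3/2+\varepsilon})$ when the partial row sums must be nonnegative. It takes time $O(s^{5/3+\varepsilon})$ when each row also has its own upper bound on them.

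### 5.2 Adequacy Gap and Minimum Purchase Profile

Following [3], the *adequacy gap* is the least total of a nonnegative integer purchase profile $p$ for which $h+p$ is adequate.

**Corollary 2.** *The adequacy gap can be computed deterministically in time $O(Ms^\varepsilon)$, and a minimum purchase profile can be found in the same expected time. The same bounds hold for the least purchase cost under nonnegative polynomial integer prices that vary over time.*

**Proof.** For a fixed matrix, the cheapest sufficient purchase is $p_j=[v_j-h_j]^+$. Let $\varphi_j(v)$ be the price in slot $j$ times $[v-h_j]^+$, and apply Theorems 4 and 5. ∎

When $\underline r_n=0$, $c_n=\infty$, and $r_n^-=r_n^+$, the gap is the absolute value of the least entry of the structure tensor in [3]. Corollary 2 finds it without forming the tensor, and continues to apply when loads discharge. Similarly, for a polynomial integer base demand $b_j$, the costs $\varphi_j(v)=(b_j+v)^2$, continued linearly outside the attainable range, give an integer schedule that minimizes the sum of squares of the total demand.

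## 6 Conclusions and Future Work

We have shown that prefix-bounded matrix completion, with constant limits on one interval per row and polynomial integer data, can be solved exactly in subquadratic time. Thus a heterogeneous lossless storage fleet can be tested for adequacy and dispatched optimally without examining every pair of a load and a time slot.

The result is asymptotic. It relies on the data structure of [19], and we make no claim about practical speed. We also do not show that the exponents are optimal. The types in Lemma 1 preserve the whole flexibility of a fleet, whereas only the part relevant to the given costs is needed, so a merging rule that depends on the costs may be faster. Unequal slot lengths and conversion losses remain open. The former invalidate our count of types, and the latter take the problem outside ordinary network flow.
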